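# Ockham Dominance Theorem for Stochastic Methods with Arbitrary Revision Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ockham's razor advises scientists to favor the simplest theory that fits experience. Kelly and Mayo-Wilson (2010) defend that advice with a stochastic Ockham efficiency theorem, according to which the stalwart Ockham methods are exactly the convergent, randomized methods with the least worst-case losses. Their theorem excludes questions with short skeptical paths, charges the same for every retraction, and compares only worst cases over complexity cells. In this paper, we remove all three restrictions. For every question and every revision cost satisfying the triangle inequality, a convergent stochastic method is efficient if and only if it obeys a geodesic form of the razor. Every violator is dominated by an Ockham method that costs no more in any world, whatever the outcome of the randomization. We also show that the earlier theorem fails as stated for some questions with unbounded paths, and we determine its exact scope. Finally, every convergent stochastic method is matched, world by world, by a lottery over deterministic methods whose outcome may be announced in advance.

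## 1 Introduction

Scientists choose simple theories without any guarantee that the truth is simple. What, then, does the choice contribute to finding the truth?

One answer descends from Putnam (1965) and Gold (1967). A method that converges to the truth must sometimes change its mind, and a preference for simplicity keeps such changes to a minimum (Schulte 1999, Kelly 2007). Luo and Schulte (2006) characterize the deterministic language learners that are optimal in mind changes. Kelly (2011) considers disjunctive answers and degrees of belief under particular measures of partial retraction. Kelly, Genin, and Lin (2016) and Genin and Kelly (2019) derive versions of the razor from the avoidance of cycles and reversals in general topological problems, and Genin (2018) develops statistical counterparts.

The closest predecessor of this paper is Kelly and Mayo-Wilson (2010), henceforth KMW, who ask whether a randomized method could outperform the razor. Their theorem 4 says that, in a question with no short skeptical paths, a convergent stochastic method is Ockham and stalwart if and only if it is efficient, and if and only if it is unbeaten.

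That result leaves three doubts. The razor's advantage might depend on the shape of the question. It might depend on charging as much for a slight revision as for a sweeping one. And it might depend on worst-case reasoning over cells that are themselves defined by simplicity. KMW note that their argument does not yield dominance.

Our main result, theorem 1, addresses all three. It covers every question in KMW's framework and every space of opinions with a cost satisfying the triangle inequality. It compares methods separately at each effect set, and it shows that each violator can be improved at no extra cost in any world. Theorem 2 adds retraction times and errors, again for every question. Theorem 3 gives a necessary and sufficient condition for KMW's original equivalence. Theorem 4 shows, world by world, how little randomization can accomplish.

The forcing argument below is KMW's. We also borrow three ideas from elsewhere. Postponing moves by means of the triangle inequality is familiar from lazy server algorithms (Manasse, McGeoch, and Sleator 1990). Measuring a randomized algorithm's movement by transport cost is standard for metrical task systems (Blum and Burch 2000). The randomly shifted grid in theorem 4 comes from systematic sampling (Madow 1949).

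## 2 Empirical Questions

We adopt KMW's model. Let $E$ be a countable set of *effects* and let $K$ be a nonempty collection of finite subsets of $E$. A *question* is a pair $Q=(K,\mathscr T)$, where $\mathscr T$ partitions $K$ into *theories*. Write $T_S$ for the theory containing $S$.

A *world* $w$ is an infinite sequence of finite sets of effects whose union $S_w$ is in $K$. The true theory in $w$ is $T_w=T_{S_w}$. An *input sequence* $e$ is a finite initial segment $w|i$ of a world. Let $S_e$ be the set of effects occurring in $e$, and let $K_e=\{S\in K:S_e\subseteq S\}$.

A *chain to $S$* in $K_e$ is a sequence $S_0\subsetneq\dots\subsetneq S_k=S$ of members of $K_e$. It has $k$ *steps*, and it is a *skeptical path* if adjacent members belong to different theories. The *complexity* $c_e(S)$ is the greatest number of steps in a skeptical path to $S$ in $K_e$. The $n$th *complexity cell* is $C_e(n)=\{S\in K_e:c_e(S)=n\}$. A theory is *simplest* at $e$ if it meets $C_e(0)$.

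The following facts will be used freely.

- The simplest theories are exactly the theories of the inclusion-minimal members of $K_e$. For minimal members have complexity 0, and a set of complexity 0 shares its theory with every member of $K_e$ below it. In particular, if $S_e\in K$, then $T_{S_e}$ is uniquely simplest.
- If $e'$ extends $e$ and $S\in K_{e'}$, then $c_{e'}(S)\le c_e(S)$.
- A longest skeptical path to $S$ begins in $C_e(0)$.
- A chain along which the theory changes $j$ times contains a $j$-step skeptical path that begins in the same theory and ends at the same set.

## 3 Stochastic Methodology

An *opinion space* is a set $X\supseteq\mathscr T$ with an initial opinion $x_*$ and a *revision cost* $d:X\times X\to[0,\infty)$ such that
$$d(x,x)=0,\qquad d(x,z)\le d(x,y)+d(y,z).$$
Symmetry is not required. We assume only that $d^*(x,y)=d(x,y)+d(y,x)$ is positive when $x\ne y$.

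A *method* $M$ assigns to each input sequence $e$ a random opinion $M_e$ with countably many values, all on one probability space. It *converges* if $d^*(M_{w|i},T_w)\to0$ in probability in every world $w$.

A *position* of $M$ is a pair $\pi=(e,\sigma)$, where $\sigma$ is a sequence of responses that $M$ gives, with positive probability, to the proper initial segments of $e$. Whenever a position is under discussion:

- $l$ is the length of $e$;
- the *current opinion* $x$ is the last entry of $\sigma$, or $x_*$ if $l=0$;
- probabilities are conditional on $\sigma$, which preserves convergence;
- worlds extend $e$, and we write $M_i=M_{w|i}$ and $M_{l-1}=x$.

A property holds *from $\pi$ onward* if it holds at every position $(e',\sigma')$ with $e'$ extending $e$ and $\sigma'$ extending $\sigma$, including $\pi$ itself. It holds *always* if it holds from the empty position onward.

Now for the razor. A move from $x$ to $y$ is *geodesic at $e$* if
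$$d(x,y)+d(y,T)=d(x,T)\quad\text{for every theory }T\text{ that is simplest at }e.\tag{1}$$
Thus one may stay put, or one may advance along a shortest route to all the simplest theories at once. Method $M$ is *geodesic at $\pi$* if the move from $x$ to $M_e$ is geodesic with probability one. There are only countably many positions, so a method that is geodesic from $\pi$ onward almost surely makes geodesic moves at all extensions of $e$ simultaneously.

Condition (1) takes familiar forms in particular spaces.

**Retractions.** KMW's setting is the *retraction space* $X=\mathscr T\cup\{?\}$, where $x_*={?}$ is the uninformative answer. Here $d(x,y)=1$ if $x$ is a theory and $y\ne x$, and $d(x,y)=0$ otherwise. An answer is *Ockham at $e$* if it is $?$ or the uniquely simplest theory. By (1), a change from $x$ to $y\ne x$ is geodesic exactly when $x$ is not a simplest theory and $y$ is Ockham.

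**Disjunctions.** Let opinions be nonempty sets of theories, with $T$ identified with $\{T\}$. Charge 1 when $y\not\subseteq x$ and 0 otherwise. Then a strengthening is geodesic exactly when it discards no simplest theory. Any other change is geodesic exactly when $x$ contains none of the simplest theories and $y$ contains them all.

**Degrees of belief.** Let opinions be probability distributions on $\mathscr T$, with theories identified with point masses. Under total variation distance, (1) says that only a uniquely simplest theory may gain credence. Under Euclidean distance, it says that every change must have the form $y=(1-a)x+aT$, where $T$ is uniquely simplest and $0\le a\le1$.

Convergent geodesic methods always exist. The *lazy rule* outputs $T_{S_e}$ when $S_e\in K$ and otherwise repeats its previous opinion. Its moves are geodesic, and it converges no matter what finite history precedes its adoption.

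## 4 Stochastic Inquiry

Fix a position. For $t\ge l$, the *cost from stage $t$* is the random variable
$$\lambda_t(M,w)=\sum_{i\ge t}d(M_{i-1},M_i).$$
The corresponding *cost in chance* is
$$\hat\lambda_t(M,w)=\sum_{i\ge t}\ \inf \mathbb E\,d(Y,Z),$$
where the $i$th infimum is over all couplings $(Y,Z)$ of the laws of $M_{i-1}$ and $M_i$. In the retraction space, a maximal coupling shows that this infimum equals
$$\sum_T\big(P(M_{i-1}=T)-P(M_i=T)\big)^+,$$
which is KMW's retraction in chance.

For $S\in K_e$, define the worst-case costs
$$\rho_t(M,S)=\sup_{w:S_w=S}\mathbb E\,\lambda_t(M,w),\qquad \hat\rho_t(M,S)=\sup_{w:S_w=S}\hat\lambda_t(M,w).$$
These suprema range only over ways of presenting the same effects. Clearly $\hat\rho_t\le\rho_t$. Since $x$ is constant,
$$\hat\rho_l(M,S)=\mathbb E\,d(x,M_e)+\hat\rho_{l+1}(M,S).\tag{2}$$

A *competitor at $\pi$* is any convergent method of which $\pi$ is a position. Method $M$ is *efficient at $\pi$* if $\rho_l(M,S)\le\rho_l(N,S)$ for every competitor $N$ and every $S\in K_e$. *Efficiency in chance* is defined likewise with $\hat\rho_l$. Either property implies the corresponding worst-case optimality over every collection of effect sets, including the complexity cells.

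Say that $M$ is *dominated at $\pi$* if some competitor $N$ on the same probability space agrees with $M$ before $e$ and meets three conditions.

- **(D1)** At every sample point yielding $\sigma$, and in every world, the cost $N$ accumulates through any stage is at most the cost $M$ accumulates.
- **(D2)** At every such sample point, if $S_{w|i}=S_w$ and $M_i=T_w$, then $N_i=T_w$.
- **(D3)** $\rho_l(N,S)\le\hat\rho_l(M,S)$ for all $S\in K_e$, with strict inequality for some $S$.

Condition (D2) prevents $N$ from winning by mere procrastination. Once all the effects are in, $N$ has the truth whenever $M$ does.

## 5 Ockham Dominance Theorem

For $S\in K_e$, put
$$V_e(x,S)=\max\Big\{d(x,T_{S_0})+\sum_{j=1}^k d(T_{S_{j-1}},T_{S_j})\Big\},\tag{3}$$
where the maximum is over the finitely many chains to $S$ in $K_e$.

**Theorem 1 (Ockham dominance theorem)** *Let the question and the opinion space be arbitrary. Let $M$ converge, and let $\pi$ be a position of $M$. Then the following are equivalent:*

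1. *$M$ is geodesic from $\pi$ onward;*
2. *$M$ is efficient from $\pi$ onward;*
3. *$M$ is efficient in chance from $\pi$ onward;*
4. *$M$ is undominated from $\pi$ onward.*

*At any position where $M$ is not geodesic, it is dominated by a method that is geodesic from there onward.*

*If the four conditions hold, then with probability one, $\lambda_l(M,w)\le V_e(x,S_w)$ in all worlds at once. On the other hand, for every competitor $N$, every $S\in K_e$, and every $\delta>0$, some world with effect set $S$ satisfies*
$$P\big(\lambda_l(N,w)\ge V_e(x,S)-\delta\big)\ge1-\delta.$$

All proofs are in section 10. The last assertion shows that the razor's optimality does not depend on attitudes toward risk. Geodesic methods minimize the worst-case expectation of every continuous, nondecreasing function of total cost.

The idea behind efficiency is that nature can lead any convergent method along any chain, so the cost (3) is unavoidable. A geodesic move pays part of that cost in advance, whereas any other move adds to it for some minimal effect set. For dominance, a geodesic method follows the violator while keeping enough savings to catch up with it at any time. Either the savings eventually pay for a move to the truth, or the violator is itself approaching the truth geodesically and can be copied.

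The dominating method depends on the violator. So the theorem is consistent with KMW's observation that a lucky violator can outperform a given Ockham method in a given world.

## 6 Retraction Times and Errors

In this section the opinion space is the retraction space. We compare retraction times by means of the tail counts $\rho_t$, so that a late retraction is charged for more values of $t$ than an early one.[1] The worst-case *error* loss is
$$\varepsilon(M,S)=\sup_{w:S_w=S}\ \sum_{i\ge l}P(M_i\text{ is a theory other than }T_w).$$
Every result in this section also holds with $\hat\rho$ in place of $\rho$.

Following KMW, say that $M$ is *Ockham at $\pi$* if $M_e$ is almost surely Ockham. It is *stalwart at $\pi$* if $M_e=x$ almost surely whenever $x$ is the uniquely simplest theory.

We need a slight amendment. Call $M$ *steadfast at $\pi$* if, almost surely, it repeats $x$ when $x$ is a simplest theory and gives an Ockham answer otherwise. This differs from being Ockham and stalwart only at *tied* positions, where $x$ is one of several simplest theories. A steadfast method retains its theory in a tie.

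Call $M$ *lexically efficient at $\pi$* if it is efficient there and is no worse, in any $\rho_t$ or in $\varepsilon$ and at any $S\in K_e$, than any competitor that is efficient from $\pi$ onward.

**Theorem 2 (efficiency with times and errors)** *In every question, a convergent method is steadfast from $\pi$ onward if and only if it is lexically efficient from $\pi$ onward. If $\pi$ is not tied, such a method is no worse than any competitor whatever, in all the losses $\rho_t,\varepsilon$ and at every $S\in K_e$. If $\pi$ is tied, no convergent method has that property.*

So the priority of retractions is invoked only where the losses cannot be minimized together.

We turn to KMW's own equivalence. Extend the losses to complexity cells by taking suprema. Call $M$ *cell-efficient at $\pi$* if it is no worse than any competitor in any of the losses $\rho_t$ $(t\ge l)$ and $\varepsilon$, over any nonempty cell. Call it *cell-beaten* if some competitor is no worse in all these comparisons and, over each nonempty cell, is strictly better in some $\rho_t$.

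KMW assume that there are *no short skeptical paths*: in no $K_e$ is a maximal skeptical path shorter than another skeptical path. The assumption holds vacuously when every skeptical path can be extended. Two examples of that kind show that it is insufficient.

**Example 1.** Let $K$ consist of $\{a\}$, $\{a,c\}$, $\{b\}$, and the sets $\{a,b,c,f_1,\dots,f_j\}$ for $j\ge0$. Let each set be its own theory. While no effect has appeared, $T_{\{a\}}$ and $T_{\{b\}}$ are both simplest, and $C_e(1)$ contains only $\{a,c\}$.

Suppose that the current opinion is $T_{\{a\}}$. An Ockham method must drop it, and can then be led through $\{a\}$ to $\{a,c\}$, for two retractions in all. The lazy rule retracts at most once over $C_e(1)$. So returning to the razor is inefficient.

**Example 2.** Let $K$ consist of $\emptyset$ and the sets $\{a,b,f_1,\dots,f_j\}$ and $\{a,c,g_1,\dots,g_j\}$ for $j\ge0$. Let $T=\{\emptyset,\{a,b\}\}$, and let every other set be its own theory. Initially $C_e(0)=T$.

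Nature withholds effects until a convergent Ockham method says $T$. It then presents $a$, which ties $T$ with $T_{\{a,c\}}$ and compels a retraction. Finally it presents $b$. This world had complexity 0 at the outset, and the lazy rule never retracts in such worlds. So no convergent method that is always Ockham is efficient at the outset.

Both examples work among deterministic methods and use only retraction counts.[2] They exhibit the only two obstructions, which the following conditions exclude.

- **(A)** For every $e$, every theory $T$ that is not Ockham at $e$, and every nonempty $C_e(n)$, some $n$-step skeptical path in $K_e$ begins outside $T$ and ends in $C_e(n)$.
- **(B)** If theory $T$ is Ockham at $e$, and $e'$ extends $e$, and $K_{e'}$ meets $C_e(0)$, then $T$ is Ockham at $e'$.

**Theorem 3 (exact scope of the stochastic efficiency theorem)** *Question $Q$ satisfies (A) and (B) if and only if the following are equivalent for all convergent $M$ and all positions $\pi$ of $M$:*

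1. *$M$ is Ockham and stalwart from $\pi$ onward;*
2. *$M$ is cell-efficient from $\pi$ onward;*
3. *$M$ is nowhere cell-beaten from $\pi$ onward.*

*The same holds if errors are omitted.*

*Suppose instead that each theory contains one effect set, that the convergent method $M$ almost surely never outputs a refuted theory, that $\pi$ is the empty position, and that only total retractions are compared. Then 1 and 2 are equivalent in every such question, and 3 is equivalent to them under (A).*

When skeptical paths have bounded length, KMW's assumption implies (A) and (B), so their conclusion stands (lemma 6). The two conditions also hold whenever there is a uniquely simplest theory at every $e$, whether or not there are short paths.

## 7 Purification

It remains to ask what randomization contributes in individual worlds. In this section, costs are assessed at the empty position.

**Theorem 4 (purification theorem)** *Let $M$ converge.*

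*(a) In the retraction space, put $H(w)=\hat\lambda_0(M,w)$. There are deterministic methods $D_u$, for $0\le u<1$, such that, with $U$ uniformly distributed:*

1. *$D_U$ converges, and each $D_u$ converges in every world with $H(w)<\infty$;*
2. *at each stage of each world, the probability that $D_U$ retracts is at most $M$'s retraction in chance, and the probability that $D_U$ outputs any given theory is at most the probability that $M$ does;*
3. *$\lambda_0(D_u,w)\le\lceil H(w)-u\rceil$ for all $u$ and $w$.*

*This part holds for an arbitrary set of infinite data sequences, with an arbitrary assignment of countably many theories to them.*

*(b) In every question $Q$, the bound in 3 is also met by deterministic, convergent, always geodesic methods $O_u$. If each theory contains one effect set, these can be chosen always Ockham and stalwart.*

*(c) In every question and opinion space, for each $0<\delta<1$, some deterministic, convergent, always geodesic $D$ satisfies*
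$$(1-\delta)\,\lambda_0(D,w)\le\hat\lambda_0(M,w)+\delta\quad\text{in every world }w.$$

By (a), a single random number drawn before inquiry begins suffices to match any convergent method in retractions, retraction times, and errors. The lottery's expected retractions are bounded even by the original method's retractions in chance.

## 8 Conclusion and Future Directions

The efficiency argument for Ockham's razor needs no assumption about skeptical paths, no particular scale for revisions, and no comparison over complexity cells. Convergence and the triangle inequality suffice, provided that the razor takes the form (1). For ordinary retractions, the amendment is small: a theory already held should survive a tie.

The results do not say that the simplest theory is probably true. Apart from theorem 4(a), they also retain KMW's assumptions that effect sets are finite and observed without noise. Extending the dominance theorem to infinite effect sets or sampled data would require further argument, since our construction uses the fact that the truth eventually becomes uniquely simplest.

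## 9 Appendix - Comparison with Game Theory

KMW ask whether their result changes when nature may use mixed strategies, understood as priors over worlds. Inequalities that hold in every world can be integrated against any prior. By theorem 4(c), for any set of priors, the infimum of worst-case expected cost is the same over deterministic, convergent, geodesic methods as over all convergent stochastic methods. The priors may favor complexity or encode beliefs about the timing of effects. Convergence is still required in all worlds, and the infimum need not be attained.

In rock-paper-scissors, mixing helps only if the outcome is concealed. Concealment does nothing for retractions. If $M$ has at most $h$ retractions in chance throughout some set of worlds, then $O_u$ has at most $\lceil h-u\rceil$ there, even when nature is told $u$ before choosing a world. The average of that bound over $u$ is $h$.

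It matters that exactly one theory is correct in each world. Let $K=\{\emptyset,\{a\},\{b\}\}$, and suppose that one answer is correct for $\emptyset$ and $\{a\}$, and another for $\emptyset$ and $\{b\}$. Every deterministic method that settles on a correct answer can be forced to retract once. A fair initial coin reduces the worst-case expectation to one half.

## 10 Proofs

We prove the theorems first and the lemmas afterward.

Besides the lazy rule, two deterministic rules supply competitors in the retraction space. The *Ockham rule* outputs the uniquely simplest theory if there is one, and $?$ otherwise. It is Ockham and stalwart. The *steadfast rule* repeats its previous answer if that is a simplest theory, and otherwise follows the Ockham rule. Each rule can be started at any position by prescribing $\sigma$ along $e$, and the resulting method converges.

**Proof of theorem 1.** Suppose that $M$ is geodesic from $\pi$ onward. At any position from $\pi$ onward, lemma 3 gives $\lambda_l(M,w)\le V_e(x,S_w)$ almost surely, in all worlds at once. Apply lemma 2 to a competitor $N$, with $t=l$ and a chain attaining (3). This gives the asserted lower bound in probability, and also
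$$\hat\rho_l(M,S)\le\rho_l(M,S)\le V_e(x,S)\le\hat\rho_l(N,S)\le\rho_l(N,S).$$
So 1 implies 2 and 3.

If $N$ dominates $M$ at a position, then for some $S$,
$$\hat\rho_l(N,S)\le\rho_l(N,S)<\hat\rho_l(M,S)\le\rho_l(M,S).$$
So each of 2 and 3 implies 4.

Finally, suppose that $M$ is not geodesic at some position $(e,\sigma)$. There are countably many theories, so for some simplest $T$ the inequality $d(x,M_e)+d(M_e,T)\ge d(x,T)$ is strict with positive probability. Choose $S_0\in T$ minimal in $K_e$. By (2) and lemma 2, applied with $t=l+1$ to the chain consisting of $S_0$ alone,
$$\hat\rho_l(M,S_0)\ge\mathbb E\big[d(x,M_e)+d(M_e,T)\big]>d(x,T)=V_e(x,S_0).$$
Lemma 4 provides a competitor $N$ that satisfies (D1) and (D2) and is geodesic from this position onward. Lemmas 3 and 2 give $\rho_l(N,S)\le V_e(x,S)\le\hat\rho_l(M,S)$ for all $S$, and the second inequality is strict at $S_0$. Hence (D3) holds. This proves the domination assertion and shows that 4 implies 1. ⊣

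**Proof of theorem 2.** Throughout this proof and the next, upper bounds are proved for $\rho$ and lower bounds for $\hat\rho$, so both readings are covered.

Let $M$ be steadfast from $\pi$ onward. It is geodesic, and hence efficient, from $\pi$ onward. Consider any such position and any $S\in K_e$.

Suppose first that the position is not tied. Then $M_e$ is almost surely Ockham, and lemma 3 gives $\rho_t(M,S)\le c_e(S)$ for $t>l$. Lemma 2, applied to a longest skeptical path, gives $\hat\rho_t(N,S)\ge c_e(S)$ for every competitor $N$. By lemma 5, either $\varepsilon(N,S)=\infty$ or $\varepsilon(M,S)=0$. So $M$ is no worse than any competitor in any loss.

Suppose next that the position is tied, and let $N$ be efficient from there onward. By theorem 1, $N$ is geodesic, so it almost surely retains $x$ as long as only empty sets are presented. Lemma 2 then gives
$$\hat\rho_t(N,S)\ge V_e(x,S)\ge\rho_t(M,S)\quad\text{for all }t\ge l.$$
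If $T_S\ne x$, delaying the presentation of $S$ shows that $\varepsilon(N,S)=\infty$. If $T_S=x$, lemma 5 shows that $\varepsilon(N,S)=\infty$ or $\varepsilon(M,S)=0$. Thus $M$ is lexically efficient.

Conversely, let $M$ be lexically efficient from $\pi$ onward. By theorem 1 it is geodesic from $\pi$ onward. A geodesic method can violate steadfastness only by repeating a non-simplest theory $x$ with some probability $q>0$. A longest skeptical path to any $S\in K_e$ begins outside $x$, so lemma 2 gives $\hat\rho_{l+1}(M,S)\ge q+c_e(S)$. The steadfast rule is efficient from there onward and has $\rho_{l+1}\le c_e(S)$, a contradiction.

For the last assertion, let $\pi$ be tied and choose a minimal $S\in K_e$ outside $x$. A method efficient at $\pi$ is undominated there, so by theorem 1 it repeats $x$ almost surely. By lemma 2 it has $\hat\rho_{l+1}\ge1$ at $S$. But the competitor that outputs $?$ at $e$ and follows the lazy rule afterward has $\rho_{l+1}=0$ at $S$, by lemma 3. ⊣

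**Proof of theorem 3.** At a given position, let $r=1$ if $x$ is a theory that is not Ockham at $e$, and let $r=0$ otherwise.

*Upper bounds.* Assume (B). Suppose that theory $T$ is Ockham at $e'$ but not at an extension $e''$, and let $S\in K_{e''}$. We claim that $c_{e''}(S)<c_{e'}(S)$. Otherwise a longest skeptical path to $S$ in $K_{e''}$ is also longest in $K_{e'}$. Its first member lies in $K_{e''}\cap C_{e'}(0)$, contrary to (B).

Let $O$ be Ockham and stalwart from the given position onward. Almost surely, each retraction after stage $l$ occurs because a theory ceases to be Ockham. By the claim, each lowers the complexity of $S_w$. Hence
$$\rho_l(O,C_e(n))\le r+n,\qquad \rho_t(O,C_e(n))\le n\quad(t>l).\tag{4}$$

*Sufficiency.* Assume (A) as well. Over a nonempty $C_e(n)$, lemma 2 gives every competitor $\hat\rho_t\ge n$ for all $t\ge l$. If $r=1$, choosing the path to begin outside $x$ gives $\hat\rho_l\ge n+1$. By lemma 5, $O$ makes no errors over $C_e(0)$, and every competitor has infinite error loss over the other nonempty cells. So 1 implies 2. Since $C_e(0)$ is nonempty, 2 implies 3.

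Suppose that at some position $M$ outputs a particular non-Ockham theory $y$ with probability $q>0$. For each nonempty $C_e(n)$, apply lemma 2 to a path given by (A) that begins outside $y$. Then
$$\hat\rho_{l+1}(M,C_e(n))\ge q+n.\tag{5}$$
If instead $M$ violates stalwartness with probability $q>0$, then $r=0$, and (2) gives
$$\hat\rho_l(M,C_e(n))\ge q+n.\tag{6}$$
The Ockham rule, started at that position, is cell-efficient and satisfies (4). So in either case $M$ is cell-beaten, and 3 implies 1.

*Necessity.* Simplicity at $e$ depends only on $S_e$. By prefixing an empty set to the input sequences involved, we may assume that a failure of (A) or (B) occurs at a nonempty $e$. Let $T$ be the theory involved, and take a position at $e$ with current opinion $T$. Start the Ockham rule $O$ and the lazy rule $N$ there.

Suppose that (A) fails for $C_e(n)$. Method $O$ retracts at $e$, so $\hat\rho_l(O,C_e(n))\ge n+1$ by (2) and lemma 2. A chain to a member of $C_e(n)$ either has fewer than $n$ changes of theory, or has exactly $n$ and begins in $T$. Hence $V_e(T,S)\le n$ throughout the cell, and $\rho_l(N,C_e(n))\le n$ by lemma 3.

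Suppose that (B) fails at the extension $e'$. Then $O$ outputs $T$ at $e$ but not at $e'$, so it retracts in a world whose effect set is in $K_{e'}\cap C_e(0)$. By lemma 3, $N$ never retracts over $C_e(0)$.

In both cases $O$ satisfies 1 but not 2. No strict comparison above used errors, so they may be omitted.

*Total retractions.* Suppose that each theory contains one effect set. The effect set of a uniquely simplest theory is then the least member of $K_e$, so that theory remains uniquely simplest until it is refuted. In particular, (B) holds. A method that is always Ockham and stalwart therefore never reaches a tie. It is always geodesic, so 1 implies 2 by theorem 1. As before, 2 implies 3.

If $M$ violates 1, consider a violating position of least length. There $x$ is Ockham or refuted, so $\mathbb E\,d(x,M_e)\ge r$. By (2), either (5) or (6) yields $\hat\rho_l(M,C_e(n))>r+n$, which exceeds the bound (4). For $n=0$ this needs no appeal to (A), since every non-Ockham theory differs from some simplest theory. So 2 fails. Under (A) the inequality holds for every nonempty cell, so 3 fails too. ⊣

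**Proof of theorem 4.** *(a)* Along a world, write $p_i(T)=P(M_i=T)$, and put
$$\Delta_0=0,\qquad\Delta_i=\sum_T\big(p_{i-1}(T)-p_i(T)\big)^+,\qquad H_i=\sum_{j\le i}\Delta_j.$$
Let $g_i\in[0,1)$ be determined by $H_i+g_i\in u+\mathbb Z$. For fixed $u$, these quantities depend only on $w|i$. Define $D_u$ at stage $i$ by the first applicable instruction:

- if its previous output is a theory $T$ with $p_i(T)>g_i$, repeat $T$;
- if some $T$ has $p_i(T)>\max(g_i,1/2)$, output $T$;
- output $?$.

The output is a measurable function of $u$, and it is $T$ only if $g_i<p_i(T)$. When $u$ is uniform, so is $g_i$. This proves the bound on output probabilities.

Call $i\ge1$ a *crossing* if $[H_{i-1},H_i)$ meets $u+\mathbb Z$, that is, if $g_{i-1}<\Delta_i$. If $i$ is not a crossing and the previous output was $T$, then
$$g_i=g_{i-1}-\Delta_i<p_{i-1}(T)-\Delta_i\le p_i(T),$$
so $T$ is repeated. Thus retractions occur only at crossings. Stage $i$ is a crossing with probability at most $\Delta_i$. The number of crossings is at most the number of points of $u+\mathbb Z$ in $[0,H(w))$, which is $\lceil H(w)-u\rceil$. This proves 2 and 3.

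Once $p_i(T_w)>1/2$, method $D_U$ can miss $T_w$ only by outputting a false theory or by having $g_i\ge p_i(T_w)$. Each event has probability at most $1-p_i(T_w)$, so $D_U$ converges.

Now fix $u$ and suppose that $H(w)<\infty$. There are finitely many crossings. Beyond them, $g_i$ is nonincreasing and $g_i\ge H(w)-H_i$. For false $T$ we have $p_j(T)\to0$, so $H(w)-H_i\ge p_i(T)$. Hence no false theory is output beyond the crossings. Since $g_i$ stays bounded away from 1 and $p_i(T_w)\to1$, the output is eventually always $T_w$. This proves 1.

*(b)* We first show that every $D_u$ outputs $T_w$ infinitely often in every world. By (a), we may suppose that $H(w)=\infty$. Convergence of $M$ gives $\Delta_i\to0$, so $g_i\in[1/4,1/2]$ infinitely often. At any such stage with $p_i(T_w)>3/4$, the output is $T_w$.

Apply lemma 4 to $D_U$ at the empty position, and let $O_u$ be the resulting method at sample point $u$. All its moves are geodesic, and (D1) transfers bound 3. By (D2), it outputs $T_w$ at some stage after all effects have appeared. It never leaves $T_w$ afterward, since doing so is not geodesic. So it converges.

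If each theory contains one effect set, replace every non-Ockham output of $O_u$ by $?$. An adopted theory remains uniquely simplest until it is refuted, so the new method is convergent, Ockham, and stalwart. Both versions retract each adopted false theory exactly once and never retract the true one. Their totals therefore agree.

*(c)* Put $\delta_e=\delta\,2^{-|S_e|-1}$. Let $D$ output $T_{S_e}$ if $S_e\in K$ and
$$P\big(d^*(M_e,T_{S_e})\ge\delta_e\big)\le\delta_e,$$
and let it repeat its previous opinion otherwise. Then $D$ is geodesic. It converges because $\delta_e$ is eventually constant along each world.

Its changes of opinion in $w$ occur at distinct values of $|S_e|$, so the associated numbers $\delta_e$ sum to at most $\delta$. If there are no changes, there is nothing to prove. Otherwise apply lemma 1 to $M$ at those stages, with $t=0$ and $b=Z=\lambda_0(D,w)$. ⊣

In lemmas 1–5, a position $\pi=(e,\sigma)$ is fixed.

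**Lemma 1 (sampling)** *Fix a world, stages $l\le t\le s_0<\dots<s_k$, and theories $T_0,\dots,T_k$. Suppose that $P(d^*(M_{s_j},T_j)\ge\delta_j)\le\delta_j$ for each $j$, where $\sum_j\delta_j\le\delta$. Put*
$$Z=d(M_{t-1},T_0)+\sum_{j=1}^k d(T_{j-1},T_j).$$
*Then $P(\lambda_t(M,w)\ge Z-\delta)\ge1-\delta$, and for every $b\ge0$,*
$$\hat\lambda_t(M,w)\ge\mathbb E\min(Z,b)-(b+1)\delta.$$

**Proof.** With probability at least $1-\delta$, we have $d^*(M_{s_j},T_j)<\delta_j$ for all $j$. On that event the triangle inequality gives
$$Z\le d(M_{t-1},M_{s_0})+\sum_{j=1}^kd(M_{s_{j-1}},M_{s_j})+\sum_{j=0}^kd^*(M_{s_j},T_j)\le\lambda_t(M,w)+\delta.$$

Now let $\eta>0$. For $i\ge t$, choose couplings of the laws of $M_{i-1}$ and $M_i$ whose expected costs sum to at most $\hat\lambda_t(M,w)+\eta$. The laws are discrete, so these couplings are the consecutive joint laws of a Markov chain $(Y_i)_{i\ge t-1}$. The preceding argument uses only the individual laws, so it applies to $Y$. The expected total cost of $Y$ is therefore at least $\mathbb E\min(Z,b)-b\delta-\delta$. Let $\eta\to0$. ⊣

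**Lemma 2 (forcing)** *Let $M$ converge, let $t\ge l$, and let $S_0\subsetneq\dots\subsetneq S_k=S$ be a chain in $K_e$. Let $Y=x$ if $t=l$. Otherwise let $Y$ be the response of $M$ to $e$ followed by $t-1-l$ empty sets. Put*
$$Z=d(Y,T_{S_0})+\sum_{j=1}^kd(T_{S_{j-1}},T_{S_j}).$$
*Then $\hat\rho_t(M,S)\ge\mathbb E Z$. Moreover, for every $\delta>0$, some world with effect set $S$ has $P(\lambda_t(M,w)\ge Z-\delta)\ge1-\delta$.*

**Proof.** Extend $e$ by empty sets to length $t$, and let $\delta'=\delta/(k+1)$. For $j=0,\dots,k$ in turn, present $S_j$ and then empty sets, until a stage $s_j$ is reached at which
$$P\big(d^*(M_{s_j},T_{S_j})\ge\delta'\big)\le\delta'.$$
Such a stage exists, since waiting forever would produce a world with effect set $S_j$. After $s_k$, present only empty sets.

Lemma 1 applies to this world, in which $M_{t-1}=Y$. The variable $Z$ does not depend on $\delta$. For the bound on $\hat\rho_t$, let $\delta\to0$ and then $b\to\infty$. ⊣

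**Lemma 3 (cost: upper bound)** *Let $x=y_{l-1},y_l,y_{l+1},\dots$ be opinions along a world with effect set $S$. If the moves at stages $i>l$ are geodesic, their total cost is at most $V_e(y_l,S)$. If the move at stage $l$ is also geodesic, the total cost from stage $l$ is at most $V_e(x,S)$. In the retraction space, $V_e(y,S)\le c_e(S)$ whenever $y$ is Ockham at $e$.*

**Proof.** By the triangle inequality, extending a chain downward does not decrease the sum in (3). So the maximum may be restricted to chains beginning at minimal members of $K_e$, whose theories are simplest. For a geodesic move at stage $i$, equation (1) therefore gives
$$V_{w|i}(y_{i-1},S)=d(y_{i-1},y_i)+V_{w|i}(y_i,S).$$
Also $V_{w|i}(y,S)\ge V_{w|i+1}(y,S)\ge0$ for every $y$, because further input only removes chains. Summing proves the first two assertions.

For the third, an Ockham $y$ has $d(y,T_{S_0})=0$ for every minimal $S_0$. The rest of the sum in (3) counts changes of theory, of which there are at most $c_e(S)$. ⊣

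**Lemma 4 (geodesic improvement)** *Let $M$ converge. There is a competitor $N$ on the same probability space that agrees with $M$ before $e$, satisfies (D1) and (D2), and makes only geodesic moves from $e$ onward at every sample point yielding $\sigma$.*

**Proof.** Let $N$ agree with $M$ except at sample points yielding $\sigma$ and inputs extending $e$. There we define it recursively. Let $a_i$ and $b_i$ be the costs accumulated by $M$ and $N$, respectively, over stages $l,\dots,i$, with $a_{l-1}=b_{l-1}=0$. We maintain
$$b_i+d(N_i,M_i)\le a_i,\tag{7}$$
which holds at $l-1$. At stage $i$, write $y=N_{i-1}$. The previous instance of (7) and the triangle inequality give
$$b_{i-1}+d(y,M_i)\le a_i.\tag{8}$$
Follow the first applicable instruction.

1. If $S_{w|i}\in K$ and its theory $T$ satisfies $b_{i-1}+d(y,T)+d(T,M_i)\le a_i$, set $N_i=T$.
2. If the move from $y$ to $M_i$ is geodesic, set $N_i=M_i$.
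3. Set $N_i=y$.

Each instruction makes a geodesic move. The first preserves (7) by its condition, and the others preserve it by (8). Each output depends only on the input sequence and finitely many outputs of $M$, so $N$ is a method. Inequality (7) gives (D1). If $S_{w|i}=S_w$ and $M_i=T_w$, then (8) makes instruction 1 applicable, which gives (D2).

It remains to prove convergence. Fix a world extending $e$, put $T=T_w$, and choose $i_0\ge l$ with $S_{w|i_0}=S_w$. From $i_0$ onward, $T$ is uniquely simplest. Convergence in probability gives an almost surely convergent subsequence, so almost surely $\liminf_j d^*(M_j,T)=0$. Fix such a sample point yielding $\sigma$.

If instruction 1 applies at some $i\ge i_0$, then by (8) it applies at every later stage, and $N$ remains at $T$.

Suppose that it never applies from $i_0$ onward. Since $N$ moves geodesically, the quantity
$$\Phi=b_i+d(N_i,T)$$
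is constant for $i\ge i_0-1$. By the triangle inequality, the quantity
$$\Psi_i=a_i+d(M_i,T)$$
is nondecreasing. The failure of instruction 1 at $j\ge i_0$ says that $a_j<\Phi+d(T,M_j)$, so $\Psi_j<\Phi+d^*(M_j,T)$. Passing to the subsequence shows that $\Psi_i\le\Phi$ for all $i\ge i_0$. Hence, by (8),
$$b_{i-1}+d(N_{i-1},M_i)+d(M_i,T)\le\Psi_i\le\Phi=b_{i-1}+d(N_{i-1},T).$$
The move from $N_{i-1}$ to $M_i$ is thus geodesic, and $N_i=M_i$ for all $i\ge i_0$.

In either case, $d^*(N_i,T)\le d^*(M_i,T)$ for all sufficiently large $i$. This holds almost surely, so the probability that it fails at stage $i$ tends to zero. Therefore $N$ converges. ⊣

**Lemma 5 (errors)** *In the retraction space, let $M$ converge and let $S\in K_e$.*

1. *If $c_e(S)>0$, then $\varepsilon(M,S)=\infty$.*
2. *Suppose that $c_e(S)=0$ and that, almost surely, $M_e\in\{?,T_S\}$ and every later change is to an Ockham answer. Then $\varepsilon(M,S)=0$. The condition on $M_e$ holds whenever $M_e$ is Ockham.*

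**Proof.** For 1, choose $S_0\subsetneq S$ in $K_e$ with $T_{S_0}\ne T_S$. Present $S_0$, and wait until the expected number of outputs of $T_{S_0}$ exceeds any prescribed bound. Then present $S$.

For 2, the theory $T_S$ is simplest at every stage $i\ge l$ of every world with effect set $S$. So the only possible Ockham answers at those stages are $?$ and $T_S$. ⊣

**Lemma 6 (bounded paths)** *If skeptical paths have bounded length and there are no short skeptical paths, then (A) and (B) hold.*

**Proof.** All maximal skeptical paths in $K_e$ have the same number $m_e$ of steps. Each $S_0\in C_e(0)$ belongs to such a path, necessarily as its first member. The member reached after $n$ steps has complexity exactly $n$, since otherwise splicing would give a path with more than $m_e$ steps. If $T$ is not Ockham, choose $S_0$ outside $T$. This proves (A).

For (B), suppose that $T$ is Ockham at $e$ and that $K_{e'}$ contains some $S_0\in C_e(0)$. The $m_e$-step path from $S_0$ lies in $K_{e'}$, so $m_{e'}=m_e$. Every member of $C_{e'}(0)$ therefore begins an $m_e$-step skeptical path, and so lies in $C_e(0)\subseteq T$. Hence $T$ is Ockham at $e'$. ⊣

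## Notes

[1] One finite sequence of retractions has no larger tail counts than another exactly when its retractions can be matched to distinct, no earlier retractions of the other. That is KMW's comparison after discarding extra retractions. For random outputs, we average tail counts where they average delays. We count only losses from the current position onward, and we compare worst cases by suprema. Suprema are needed because a method that waits a random time may approach a forcing bound without attaining it. We read their definition of being beaten as requiring strict improvement in each nonempty cell, as their proofs do.

[2] A method with more retractions in the worst case also fails KMW's comparison of retraction times, so the examples do not depend on the conventions of note 1. In example 1, the skeptical path invoked in the proof of their lemma 5 does not exist. Example 2 violates the bound in their lemma 9. Statements and numbering refer to the authors' preprint.
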